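# A SHORT PROOF OF ALBERT'S THEOREM ON THE SEQUENTIAL DESIGN OF EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Albert [1] proved that a modification of Chernoff's sequential design [4] is asymptotically optimal when there are infinitely many states of nature. We give a simpler proof, for the same procedures, with the same uniformity on compact sets, and under a subset of the same assumptions. The central estimate, that of the expected sample size, is reduced to a one-step inequality for a single nonnegative process.

**1. Introduction.** An experimenter must decide between two hypotheses. He pays $c$ for each observation and may choose each experiment in the light of earlier results. Chernoff's advice is to estimate the state of nature, to experiment as would be best if the estimate were correct, and to stop when the likelihood ratio is large. Albert's example is the comparison of two normal means, where each trial samples one of the two populations. There the parameter space is not compact, the hypotheses have a common boundary, and neither experiment alone identifies the parameter.

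The main result of [1] has two parts, its Theorems 4 and 5. First, for each $\epsilon>0$, a procedure of Chernoff's type has risk at most $(1+\epsilon+o(1))\,c\log(1/c)/I(\theta)$ as $c\to0$, uniformly on compact sets. Here $I(\theta)$ is a maximin information number. Second, no procedure whose risk is $O(c\log(1/c))$ throughout both hypotheses can improve the constant $1/I(\theta)$ at any state.

The hardest step is the bound on the expected sample size. In Lemma 9 of [1], each of several log likelihood ratios is split into three sums. One of these is split into four more, using the last time at which the estimate is far from the truth, and the pieces are assembled into a tail bound. For finitely many states, arguments of this kind appear in [4], [10] and [13]. Kiefer and Sacks [9] treat general parameter spaces, but with their own procedures and assumptions, and [5] treats a tracking rule for exponential families. We know of no proof other than Albert's for his procedures in his generality.

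The proof below needs no such decomposition, no last exit time and no tail bound for the sample size. It adds small powers of the likelihood ratios and follows the drift of a logarithm of the sum.

Several ingredients are borrowed.

- The finite coverings go back to Wald [14], and the use of fractional moments to Chernoff [3]. Our Theorem 1 merges two arguments of this type outlined in [1].
- The closest drift arguments are those of Naghshvar and Javidi [11] and Naghshvar, Javidi and Wigger [12], who use posterior log odds for finitely many states.
- Passing from a contraction in mean to a hitting time by a logarithm is the "multiplicative drift" method of Doerr, Johannsen and Winzen [6].
- The lower bound follows the change-of-measure method of [7] and [8], which is applied to Chernoff's finite problem in [2].

Our contribution is the argument of Section 8. No result of the papers cited is assumed.

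**2. The relevance of fractional moments.** This section is only motivation. Let $\theta$ be true, let the opposing hypothesis consist of $\varphi_1,\dots,\varphi_p$, and let $Z_{i,n}$ be the likelihood ratio of $\varphi_i$ to $\theta$ after $n$ trials. A test with threshold $b$ has stopped by the time every $Z_{i,n}$ is below $e^{-b}$. The means of the $\log Z_{i,n}$ do not control their maximum, which is why the usual proofs need a deviation bound for each.

Consider instead $W_n=\sum_i Z_{i,n}^{\,t}$, with $t$ small. A trial multiplies the $i$th term, in conditional mean, by about $1-tI_i$, where $I_i$ is the information the trial carries against $\varphi_i$. The maximin experiment makes every $I_i$ at least $I(\theta)$, so the whole sum contracts at rate about $tI(\theta)$ or faster. It should therefore reach $e^{-tb}$ within about $b/I(\theta)$ trials, the factor $t$ cancelling. A badly chosen trial sets $\log W_n$ back by a bounded amount on average. Hence only the expected number of such trials matters, and not when they occur.

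**3. General formulation.** The set of states is a disjoint union $\Theta=\Theta_0\cup\Theta_1\cup\Theta_2$, where $\Theta_1,\Theta_2$ are the hypotheses and $\Theta_0$ is a region of indifference. For $\theta\in\Theta_1\cup\Theta_2$, let $h(\theta)$ be the hypothesis containing $\theta$ and $a(\theta)$ the other one. A wrong decision costs $r(\theta)>0$.

There are $M<\infty$ experiments. Experiment $e$ yields an observation $Y_e$ with density $f(y,\theta,e)$ relative to a measure $\mu_e$. Let $\Lambda_\gamma$ be the set of probability distributions $\lambda$ on the experiments with $\lambda\{e\}\ge\gamma$ for all $e$. Every information number below is extended from $e$ to $\lambda$ by averaging, with $0\cdot\infty=0$.

Let $\mathcal F_n$ be generated by the first $n$ trials and by any auxiliary randomization, whose law does not depend on $\theta$. A procedure chooses an $\mathcal F_{n-1}$-measurable $\lambda^{(n)}\in\Lambda_0$. Given $\mathcal F_{n-1}$, the $n$th trial $(e^{(n)},Y^{(n)})$ has density $\lambda^{(n)}\{e\}f(y,\theta,e)$. At a stopping time $N$ the procedure accepts one hypothesis. If $\alpha(\theta)$ is its probability of error, its risk is
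$$R(\theta)=cE_\theta N+r(\theta)\alpha(\theta).$$
Throughout, $0<c<1$ and $\ell=\log(1/c)$. Put
$$I(\theta,\varphi,e)=E_\theta\log\frac{f(Y_e,\theta,e)}{f(Y_e,\varphi,e)},\qquad I(\theta,\gamma)=\max_{\lambda\in\Lambda_\gamma}\ \inf_{\varphi\in a(\theta)}I(\theta,\varphi,\lambda).$$
Let $\lambda_\theta^\gamma$ be a chosen maximizer, and write $I(\theta)=I(\theta,0)$.

**4. Albert's class of procedures.** Write
$$L_n(\varphi)=\sum_{j=1}^n\log f(Y^{(j)},\varphi,e^{(j)}),\qquad L_n(F)=\sup_{\varphi\in F}L_n(\varphi).$$
Fix $0<\rho<1$, and let $\tilde\theta_n\in\Theta$ be an estimate satisfying $L_n(\tilde\theta_n)\ge L_n(\Theta)+\log\rho$. As in [1], the statistics defining the procedure are taken to exist and to be measurable.

For $0<\gamma_1<1/M$ and $\gamma_2>0$, put $b=(1+\gamma_2)\ell$. The procedure $A(\gamma_1,\gamma_2)$ has two rules.

(1) Start with any $\lambda^{(1)}\in\Lambda_{\gamma_1}$. Take $\lambda^{(n+1)}=\lambda^{\gamma_1}_{\tilde\theta_n}$ if $\tilde\theta_n\notin\Theta_0$, and $\lambda^{(n+1)}=\lambda^{(n)}$ otherwise.

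(2) Stop at the first $n\ge1$ with $|L_n(\Theta_1)-L_n(\Theta_2)|\ge b$, and accept the hypothesis with the larger likelihood.

In the analysis we let rule (1) run forever, so that all processes are defined after $N$ as well.

**5. The main theorems.** Our five theorems are numbered like their counterparts in [1], and Theorems 4 and 5 together are Albert's result. Theorem 1 shows that distant states seldom have high likelihood. It bounds the number of badly chosen trials in Theorem 2, and it gives the error bound of Theorem 3 at once. Theorem 4 adds the two costs. Theorem 5, the lower bound, is independent of the others.

**6. The assumptions.** We keep the labels of [1] and list only what is used, in places in a weaker form. Assumption A1 is the model of Section 3. "For $\theta'$ near $\theta$" means for all $\theta'$ in some neighborhood of $\theta$ in $\Theta$. Neighborhoods and constants never depend on $c$ or $n$.

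**A3.** $\Theta$ is a subspace of a compact, first countable space $\Theta^*$, and $f(y,\varphi,e)\ge0$ is defined for all $\varphi\in\Theta^*$.

**A4.** (a) $\int f(y,\varphi,e)\,d\mu_e\le1$ for all $\varphi\in\Theta^*$ and all $e$. (b) If $\theta\in\Theta$ and $\varphi\in\Theta^*$ are distinct, then $P_\theta[f(Y_e,\varphi,e)\ne f(Y_e,\theta,e)]>0$ for some $e$.

**A5.** For each $\varphi\in\Theta^*$ and each $e$ there is a set of $y$, null under every $\theta\in\Theta$, outside which $\limsup_k f(y,\varphi_k,e)\le f(y,\varphi,e)$ for all sequences $\varphi_k\to\varphi$.

**A6.** For open $V\subseteq\Theta^*$, the function $w(y,V,e)=\sup_{\varphi\in V}f(y,\varphi,e)$ is measurable.

For $V$ open or a single point, let $Z=w(Y_e,V,e)/f(Y_e,\theta,e)$ and define
$$I_t(\theta,V,e)=\frac{1-E_\theta Z^t}{t}\quad(0<t\le1),\qquad I_0(\theta,V,e)=-E_\theta\log Z .$$
Thus $-\infty\le I_t\le1/t$ for $t>0$. The number $I_0$ is the $\tilde I$ of [1], and $I_0(\theta,\varphi,e)=I(\theta,\varphi,e)$.

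**A8(b).** If $\theta\in\Theta$ and $\varphi\in\Theta^*$ are distinct and $0<t<1$, there is an open $V\ni\varphi$ such that $I_t(\theta',V,e)$ is finite for all $e$ and all $\theta'$ near $\theta$. (See also Section 12(c).)

**A9.** If $0<t<1$ and $I_t(\cdot,V,e)$ is finite on an open subset of $\Theta$, it is lower semicontinuous there.

In B1–B6, $\theta\in\Theta_1\cup\Theta_2$, $0<\gamma<1/M$, and $V$ is open.

**B1.** $I(\cdot)$ is finite and continuous on $\Theta_1\cup\Theta_2$.

**B2.** If $\varphi_k\to\varphi$ in $\Theta^*$, then $I(\theta,\varphi_k,\lambda_\theta^\gamma)\to I(\theta,\varphi,\lambda_\theta^\gamma)\le\infty$.

**B3.** If $I_0(\theta,V,e)$ is finite, then $I_0(\cdot,V,e)$ is continuous at $\theta$.

**B4.** If $I_0(\theta,V,e)$ is finite for all $e$, then $\theta'\mapsto I_0(\theta',V,\lambda_{\theta'}^\gamma)$ is continuous at $\theta$.

**B5.** $I(\theta)>0$.

**B6.** $\Theta_1$ and $\Theta_2$ are open in $\Theta$.

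**7. Consistency of the estimate $\tilde\theta_n$.** We begin with three elementary properties of $I_t$.

LEMMA 1. *Let $\theta\in\Theta$ and $\varphi\in\Theta^*$ be distinct.*

(a) *$I_t(\theta,V,e)$ is nonincreasing in $t>0$. If it is finite for some $t>0$, as it is for $V=\{\varphi\}$, then it increases to $I_0(\theta,V,e)$ as $t\downarrow0$.*

(b) *For $0<t<1$, $I_t(\theta,\varphi,e)$ is nonnegative for all $e$ and positive for some $e$.*

(c) *For $0<t<1$ and $\delta>0$, there is an open $V\ni\varphi$ such that $I_t(\theta',V,e)>I_t(\theta,\varphi,e)-\delta$ for all $e$ and all $\theta'$ near $\theta$.*

PROOF. For $0\le z<\infty$ and $z\ne1$, the function $(1-z^t)/t=\int_z^1u^{t-1}du$ increases strictly to $-\log z$ as $t\downarrow0$. Also $I_1(\theta,\varphi,e)\ge0$ by A4(a). Hence (a) follows by monotone convergence, and (b) follows from A4(b).

For (c), take a decreasing base of open neighborhoods $V_k$ of $\varphi$ inside the set given by A8(b). Any points $\varphi_k\in V_k$ converge to $\varphi$, so A5 gives $w(Y_e,V_k,e)\downarrow f(Y_e,\varphi,e)$ almost surely. By dominated convergence, $I_t(\theta,V_k,e)\to I_t(\theta,\varphi,e)$. Fix a large $k$ and apply A9. ∎

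We now introduce the process on which the upper bound rests. Given a true state $\theta'$, open sets $V_1,\dots,V_p$ covering a set $F$, and $0<t<1$, put
$$W_n=\sum_{i=1}^p\ \prod_{j=1}^n\left[\frac{w(Y^{(j)},V_i,e^{(j)})}{f(Y^{(j)},\theta',e^{(j)})}\right]^t,\qquad W_0=p .$$
In both of our applications all the $I_t(\theta',V_i,e)$ are finite. Since each point of $F$ lies in some $V_i$,
$$W_n\ge\exp\{t[L_n(F)-L_n(\theta')]\}.\tag{7.1}$$
Taking conditional expectations term by term gives
$$E_{\theta'}[W_{n+1}\mid\mathcal F_n]\le\Big[1-t\min_i I_t(\theta',V_i,\lambda^{(n+1)})\Big]W_n .\tag{7.2}$$

THEOREM 1. *Let $\theta\in\Theta$, let $U\subseteq\Theta^*$ be an open set containing $\theta$, and let $0<t<1$ and $0<\gamma<1/M$. There are constants $p<\infty$ and $0<g<1$ such that, for $\theta'$ near $\theta$ and any rule choosing experiments from $\Lambda_\gamma$,*
$$P_{\theta'}[L_n(\Theta^*\setminus U)-L_n(\theta')\ge x]\le p\,g^ne^{-tx}\tag{7.3}$$
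*for all $n\ge1$ and all real $x$. In particular, $P_{\theta'}[\tilde\theta_n\notin U]\le p\rho^{-t}g^n$.*

PROOF. Let $\varphi\notin U$. By Lemma 1(b), $I_t(\theta,\varphi,\lambda)$ is bounded away from zero on $\Lambda_\gamma$. By Lemma 1(c), so is $I_t(\theta',V,\lambda)$ for some open $V\ni\varphi$, uniformly for $\theta'$ near $\theta$. Finitely many such sets $V_1,\dots,V_p$ cover the compact set $\Theta^*\setminus U$. For this cover, (7.2) gives $E_{\theta'}W_n\le pg^n$ with a fixed $g<1$, for $\theta'$ near $\theta$. Now (7.1) and Markov's inequality give (7.3). For the last assertion take $x=\log\rho$. ∎

**8. A bound on the expected sample size under $A(\gamma_1,\gamma_2)$.** In this section $\theta\in\Theta_1\cup\Theta_2$ is fixed, and we omit the superscript from $\lambda_\theta^{\gamma_1}$. We first cover $a(\theta)$ so that $W_n$ contracts at nearly the best rate whenever the true state $\theta'$ and the estimate $\theta''$ are both near $\theta$.

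LEMMA 2. *Let $0<J<I(\theta,\gamma_1)$. There are open sets $V_1,\dots,V_p$ covering $a(\theta)$, a number $0<t<1$, and an open neighborhood $Q\subseteq h(\theta)$ of $\theta$ in $\Theta$, such that*
$$I_t(\theta',V_i,\lambda_{\theta''})>J\qquad\text{for all } i \text{ and all }\theta',\theta''\in Q.\tag{8.1}$$

PROOF. Choose $\delta>0$ with $J+2\delta<I(\theta,\gamma_1)$. Let $\varphi$ lie in the closure of $a(\theta)$ in $\Theta^*$. Then $\varphi\ne\theta$ by B6, and $I(\theta,\varphi,\lambda_\theta)>J+2\delta$ by B2. Lemma 1(a) and (c) give $0<s<1$ and an open $V\ni\varphi$ such that every $I_s(\cdot,V,e)$ is finite near $\theta$ and
$$I_0(\theta,V,\lambda_\theta)\ge I_s(\theta,V,\lambda_\theta)>J+2\delta .$$
We claim that, for some $0<t\le s$,
$$I_t(\theta,V,\lambda_{\theta''})>J+\delta\qquad\text{for }\theta''\text{ near }\theta.\tag{8.2}$$
If some $I_0(\theta,V,e)=\infty$, this holds because $I_t(\theta,V,\lambda)\to\infty$ uniformly on $\Lambda_{\gamma_1}$ as $t\downarrow0$. Otherwise $I_t(\theta,V,\lambda)\to I_0(\theta,V,\lambda)$ uniformly in $\lambda$, while B3 and B4 give, as $\theta''\to\theta$,
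$$I_0(\theta,V,\lambda_{\theta''})=I_0(\theta'',V,\lambda_{\theta''})+o(1)=I_0(\theta,V,\lambda_\theta)+o(1).$$
So (8.2) holds in this case too.

By A9, $I_t(\theta',V,e)>I_t(\theta,V,e)-\delta$ for all $e$ and all $\theta'$ near $\theta$. With (8.2), this gives the inequality (8.1) for $V$. Finitely many such sets $V$ cover the compact closure of $a(\theta)$. Intersect the corresponding neighborhoods of $\theta$ with $h(\theta)$, and take the smallest of the exponents $t$, as Lemma 1(a) permits. ∎

THEOREM 2. *Let $0<J<I(\theta,\gamma_1)$. There is a constant $C$ such that, under $A(\gamma_1,\gamma_2)$,*
$$E_{\theta'}N\le b/J+C$$
*for all $c$ and all $\theta'$ near $\theta$.*

PROOF. Choose $\delta>0$ with $J+\delta<I(\theta,\gamma_1)$, and apply Lemma 2 with $J+\delta$ in place of $J$. Let $\theta'\in Q$, and form $W_n$ from the resulting cover and exponent. Let $\chi_n$ be the indicator of $[\tilde\theta_n\notin Q]$, with $\chi_0=1$. Then
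$$E_{\theta'}[W_{n+1}\mid\mathcal F_n]\le\big[1-t(J+\delta)+\chi_n/\gamma_1\big]W_n .\tag{8.3}$$
Indeed, if $\chi_n=0$, then $\lambda^{(n+1)}=\lambda_{\tilde\theta_n}$, and (7.2) and (8.1) apply. For the case $\chi_n=1$, note that the numbers $1-tI_t(\theta',V_i,e)$ are nonnegative and have $\lambda_\theta$-average less than $1-t(J+\delta)$. Hence $1-t(J+\delta)>0$, each of these numbers is at most $1/\gamma_1$, and (7.2) again gives (8.3).

Put
$$\kappa=t\delta e^{-tb},\qquad \Psi_n=\log(1+W_n/\kappa).$$
Each $\Psi_n$ is nonnegative, and it is integrable by (8.3). On $[N>n]$ we have $L_n(\theta')-L_n(a(\theta))<b$, since $\theta'\in h(\theta)$. So (7.1) gives $W_n\ge e^{-tb}$, that is, $\kappa\le t\delta W_n$. Since $\log u\le u-1$, on this event
$$\Psi_{n+1}-\Psi_n\le\frac{\kappa+W_{n+1}}{\kappa+W_n}-1\le t\delta+\frac{W_{n+1}}{W_n}-1 .$$
By (8.3), therefore,
$$E_{\theta'}[\Psi_{n+1}-\Psi_n\mid\mathcal F_n]\le-tJ+\chi_n/\gamma_1\qquad\text{on }[N>n].\tag{8.4}$$
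Integrate (8.4) over $[N>n]$ and sum over $0\le n<k$. The left side telescopes to $E_{\theta'}\Psi_{\min(N,k)}-\Psi_0\ge-\Psi_0$, so
$$tJ\,E_{\theta'}\min(N,k)\le\Psi_0+\frac1{\gamma_1}\sum_{n\ge0}E_{\theta'}\chi_n .$$
Here $\Psi_0\le tb+\log(1+p/(t\delta))$. The series is bounded for $\theta'$ near $\theta$, by Theorem 1 applied to an open $U$ with $U\cap\Theta=Q$. Divide by $tJ$ and let $k\to\infty$. ∎

**9. A bound on the probability of error under $A(\gamma_1,\gamma_2)$.** Here we use Theorem 1 with an exponent matched to the threshold.

THEOREM 3. *For $\theta\in\Theta_1\cup\Theta_2$ there is a constant $C$ such that, under $A(\gamma_1,\gamma_2)$, $\alpha(\theta')\le Cc$ for all $c$ and all $\theta'$ near $\theta$.*

PROOF. By B6 there is an open $U$ with $U\cap\Theta=h(\theta)$. If $\theta'\in h(\theta)$ is true, an error at trial $n$ requires $L_n(\Theta^*\setminus U)-L_n(\theta')\ge b$. Apply (7.3) with $x=b$ and $t=1/(1+\gamma_2)$, so that $e^{-tx}=c$, and sum over $n$. ∎

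**10. A bound on the risk under $A(\gamma_1,\gamma_2)$.** We can now prove the first half of Albert's result.

THEOREM 4. *Let $\epsilon>0$, and let $\gamma_1,\gamma_2>0$ be so small that*
$$1+\gamma_2<(1+\epsilon)(1-M\gamma_1).\tag{10.1}$$
*Let $K$ be a compact subset of $\Theta_1\cup\Theta_2$ on which $r$ is bounded. There is a constant $C$ such that the risk of $A(\gamma_1,\gamma_2)$ satisfies*
$$R(\theta)\le(1+\epsilon)\frac{c\log(1/c)}{I(\theta)}+Cc\qquad\text{for all }\theta\in K\text{ and all }c .$$

PROOF. Let $\theta\in K$. If $\lambda\in\Lambda_0$, the weights $(1-M\gamma_1)\lambda\{e\}+\gamma_1$ define an element of $\Lambda_{\gamma_1}$. Since $I(\theta,\varphi,e)\ge0$, it follows that $I(\theta,\gamma_1)\ge(1-M\gamma_1)I(\theta)$. By (10.1) and B5 we may choose $J$ with
$$\frac{1+\gamma_2}{1+\epsilon}\,I(\theta)<J<I(\theta,\gamma_1).$$
By B1, $b/J\le(1+\epsilon)\ell/I(\theta')$ for $\theta'$ near $\theta$. Theorems 2 and 3 now give the asserted bound on a neighborhood of $\theta$ in $K$. Finitely many such neighborhoods cover $K$. ∎

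This is the bound of Theorem 4 in [1], with the remainder $\xi^*(c)$ there equal to $C\max_KI/\log(1/c)$.

**11. Comparison with other procedures.** Consider now an arbitrary procedure. For fixed $\theta$, let $n_e=E_\theta\sum_{j\le N}\lambda^{(j)}\{e\}$ be the expected number of uses of $e$, so that $\sum_en_e=E_\theta N$. The next lemma is a variant of Lemma 1 of [8].

LEMMA 3. *Let $\theta\in\Theta_1\cup\Theta_2$ and $\varphi\in a(\theta)$. If $E_\theta N$ and all the $I(\theta,\varphi,e)$ are finite, then*
$$\sum_en_eI(\theta,\varphi,e)\ge(1-\alpha(\theta))\,\ell-\log(1+\alpha(\varphi)/c).\tag{11.1}$$

PROOF. Put $S_n=L_n(\theta)-L_n(\varphi)$. Under $\theta$, the $j$th increment has conditional mean $I(\theta,\varphi,\lambda^{(j)})$. Its negative part has conditional mean at most 1, because $\log^+z\le z$. Since $[N\ge j]\in\mathcal F_{j-1}$ and $E_\theta N<\infty$, Fubini's theorem shows that $S_N$ is integrable and that $E_\theta S_N$ is the left side of (11.1).

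For $D\in\mathcal F_N$, splitting according to the value of $N$ gives $E_\theta[e^{-S_N}1_D]\le P_\varphi(D)$. Apply this to the sure event and to the event $D$ that $h(\theta)$ is accepted. By Jensen's inequality,
$$(1-\alpha(\theta))\,\ell-E_\theta S_N\le\log E_\theta\exp(\ell1_D-S_N)\le\log(1+\alpha(\varphi)/c).\qquad∎$$

THEOREM 5. *Let a procedure be given for each $c$. Suppose that $R(\theta)=O(c\log(1/c))$ as $c\to0$, for each $\theta\in\Theta_1\cup\Theta_2$. Then, for each such $\theta$,*
$$R(\theta)\ge(1+o(1))\frac{c\log(1/c)}{I(\theta)} .$$

PROOF. Fix $\theta$. The hypothesis gives $E_\theta N=O(\ell)$. Since $r>0$, it also gives $\alpha=O(c\ell)$ at each point of $\Theta_1\cup\Theta_2$. Hence, for each fixed $\varphi\in a(\theta)$, the right side of (11.1) is $(1+o(1))\ell$.

Let $v=\liminf_{c\to0}E_\theta N/\ell$. Choose a sequence $c\to0$ along which each $n_e/\ell$ has a limit $x_e$, with $\sum_ex_e=v$. For every $\delta>0$ and every $\varphi\in a(\theta)$,
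$$\sum_e(x_e+\delta)\,I(\theta,\varphi,e)\ge1 .$$
This is trivial if some $I(\theta,\varphi,e)$ is infinite, and it follows from Lemma 3 otherwise. The weights $(x_e+\delta)/(v+M\delta)$ define an element of $\Lambda_0$ that does not depend on $\varphi$, so $(v+M\delta)I(\theta)\ge1$. Let $\delta\downarrow0$ and use $R(\theta)\ge cE_\theta N$. ∎

**12. Concluding remarks.** (a). We have not used the integrability assumptions A2 and A7 of [1], its second moment assumption C1, or the $T_1$ axiom. Condition (10.1) is explicit and does not involve $K$.

(b). The intermediate Theorems 1–3 of [1] also follow. For the first, sum the last bound of our Theorem 1 over $n\ge m$. For the second, take $J$ close to $I(\theta,\gamma_1)$ and use the continuity of $I(\cdot,\gamma_1)$, which is part of B1 in [1]. The third is our Theorem 3. The tail estimate for $N$ in Lemma 9 of [1] is not needed and has not been reproved.

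(c). We have stated A8(b) as finiteness of $E_{\theta'}(w/f_{\theta'})^t$, where $f_\theta=f(Y_e,\theta,e)$ and $w=w(Y_e,V,e)$. This is how A8 is used in [1], for instance in formula (8.2) there, although its display has $f_\theta$ in the denominator. The displayed form implies ours, since Hölder's inequality gives
$$E_{\theta'}(w/f_{\theta'})^t\le\big[E_{\theta'}(w/f_\theta)^t\big]^{1-t}\big[E_\theta(w/f_\theta)^t\big]^t$$
whenever both expectations on the right are finite. The proof therefore covers either reading.
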